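# Testing the number of hidden units of multidimensional MLP without identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test a multilayer perceptron (MLP) with $d$ outputs against a larger one, for instance $k$ hidden units against $K$, without assuming that either is identifiable. The test adds a fixed number of frozen random units to the smaller network and measures the decrease of the log-determinant cost. Chi-square critical values control the asymptotic level uniformly over the null hypothesis, singular networks included, and can be made exact at every regular network. Permutation critical values control the level for every sample size, with no moment condition on the noise. Almost every draw of the frozen units detects all larger networks at distance $Cd^{1/4}n^{-1/2}$ from the null hypothesis, which is the minimax rate. We also prove that no statistic, whatever the cost function, can combine this power with a continuous null limit law that holds uniformly.

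## 1 Introduction

We observe $n$ pairs $(Y_t,Z_t)\in\mathbb R^d\times\mathbb R^p$. The inputs $Z_t$ are independent copies of a variable $Z$ whose law is unknown and has compact support $\mathcal Z$.

### 1.1 The model

The outputs are given by
$$Y_t=F(Z_t)+\varepsilon_t,$$
with the following conventions.

- The noise $(\varepsilon_1,\dots,\varepsilon_n)$ is independent of the inputs. Unless stated otherwise, its law is arbitrary.
- The class $\mathcal M_0$ consists of the networks $F_W(z)=b+A\phi_w(z)$, where $W=(b,A,w)$. The last hidden layer $\phi_w(z)\in\mathbb R^k$ is real analytic in $(w,z)\in\mathbb R^h\times\mathbb R^p$. The hidden weights $w$ lie in a compact set $\mathcal W$, while $b$ and $A$ are unrestricted.
- $F$ belongs to a class $\mathcal M_1\supset\mathcal M_0$ of the same kind, with last hidden layer $\phi'_{w'}(z)\in\mathbb R^K$ and $h'$ hidden weights.

This covers tanh networks of any depth, with any set of hidden connections removed. The main example is the *one layer case*. There $\phi_w$ and $\phi'_{w'}$ consist of $k$ and $K>k$ units $\tanh(w_{j0}+w_j^Tz)$, all hidden weights lie in $[-R,R]$, and $\mathcal Z$ contains a neighbourhood of the origin.

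We assume no identifiability: units may be useless, equal or arbitrarily close to each other. For a positive definite matrix $\Gamma$, the distance from $F$ to $\mathcal M_0$ is defined by
$$\Delta_\Gamma(F,w)^2=\min_{b,A}E\big|\Gamma^{-1/2}(F(Z)-b-A\phi_w(Z))\big|^2,\qquad \Delta_\Gamma(F)=\inf_{w\in\mathcal W}\Delta_\Gamma(F,w).$$
We omit $\Gamma$ when it is the identity. The norm $|\cdot|$ is Euclidean, for matrices as for vectors.

### 1.2 Testing the number of hidden units

We want to test $H_0:F\in\mathcal M_0$. Rynkiewicz (2005) took as cost the logarithm of the determinant of the residual covariance matrix. He showed that, when the larger model is identifiable, the difference of the minimal costs, multiplied by $n$, has a chi-square limit.

Identifiability fails when the number of hidden units is in question, and Rynkiewicz (2008) singles this out as the main remaining difficulty. With bounded weights, the limit of the least squares statistic is the supremum of a squared Gaussian process that depends on the true network and on the law of $Z$ (Rynkiewicz, 2016). With unbounded weights the statistic diverges (Fukumizu, 2003). Penalized criteria estimate the order consistently (see Fonseca Mendes, 2026), but provide no level. Universal inference (Wasserman et al., 2020) provides a level, but it needs a likelihood, splits the sample and is conservative.

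We keep the log-determinant cost and change the comparison. Fix
$$r\ge h+k+h'+K,\tag{1}$$
that is, $r\ge(p+2)(k+K)$ in the one layer case. Draw the weights of $r$ units $g_i(z)=\tanh(\theta_{i0}+\theta_i^Tz)$ from any density, and freeze them.

Bold letters denote values on the sample, with one row per observation. Let $J$ be the centring projection of $\mathbb R^n$, and $P_V$ the orthogonal projection on a subspace $V$. Let $V_w$, $V'_{w'}$ and $G$ be the column spaces of $J\boldsymbol\phi_w$, $J\boldsymbol\phi'_{w'}$ and $J\mathbf g$. Put
$$L_n(w)=n\ln\frac{\det \mathbf Y^T(J-P_{V_w})\mathbf Y}{\det \mathbf Y^T(J-P_{V_w+G})\mathbf Y},\qquad T_n=\inf_{w\in\mathcal W}L_n(w),\tag{2}$$
with $L_n(w)=\infty$ if the denominator vanishes. So $L_n(w)/n$ is the decrease of the cost when the frozen units are added and the output weights are refitted. It is unchanged by invertible affine maps of the outputs.

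Write $r(w)=\dim(V_w+G)-\dim V_w$ and $\nu=n-1-\dim(V_w+G)$. **The test rejects $H_0$ when $L_n(w)$ exceeds its critical value for every $W=(b,A,w)$.** We consider three critical values of level $\alpha$.

- *Wilks:* the $1-\alpha$ quantile of $-n\sum_{i=1}^{r(w)}\ln\beta_i$, where the $\beta_i$ are independent with laws $\mathrm{Beta}(\frac{\nu+i-d}2,\frac d2)$.
- *Chi-square:* $q_\alpha(r(w)d)$, where $q_\alpha(j)$ is the $1-\alpha$ quantile of $\chi^2_j$.
- *Permutation:* the $1-\alpha$ quantile of (2) when $\mathbf Y$ is replaced by the rows of $\mathbf Y-\mathbf F_W$ in uniformly random order.

Random extra units go back to White (1989) and Lee et al. (1993). Bierens (1990) and Stinchcombe and White (1998) proved that each *fixed* alternative is detected by almost every unit. Testing at each value of a nuisance parameter is also classical (Anderson and Rubin, 1949; Hartley, 1964; Dufour, 2006), and it makes the level easy to control.

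The difficulty is the power. The test looks at only $r$ functions, and the smaller network may choose any weights, however degenerate, to hide the alternative from them. Our main result, Theorem 2, shows that it cannot succeed: a single draw detects all of $\mathcal M_1$ at distance $Cd^{1/4}n^{-1/2}$, for every $d\le n/2$ and every noise. Theorem 3 makes the level exact at regular networks while keeping it valid elsewhere. Section 3 shows that the rate is optimal, that (1) has the right order, and that exactness cannot be uniform.

## 2 Properties of the test

Write $\langle f,f'\rangle=\mathrm{Cov}(f(Z),f'(Z))$, $\|f\|^2=\langle f,f\rangle$ and $N=n-1$. Let $\mathcal F_0$ be the union, over all admissible $(w,w')$, of the linear spans of the centred components of $\phi_w$ and $\phi'_{w'}$. Define $\mathcal F$ in the same way, with the centred $g_i$ added to each span.

The positive constants $c,C$ may depend on the architectures, the law of $Z$, the frozen weights and the prescribed error probabilities. They do not depend on $n$, $d$, $F$ or the noise.

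### 2.1 Detection by the frozen units

We first describe the directions of $\mathcal F_0$ and $\mathcal F$. The argument is the one behind the standard form of Watanabe (2009).

**Lemma 1.** *For each of $\mathcal F_0$ and $\mathcal F$ there are finitely many analytic maps $a_l:(-2,2)^e\to C(\mathcal Z)$, with centred values and $\|a_l(y)\|=1$, such that every nonzero element is a multiple of some $a_l(y)$ with $y\in[-1,1]^e$. For $\mathcal F_0$ one can take $e=h+k+h'+K-1$. In particular, $\sup_{\mathcal Z}|f|\le C\|f\|$ on $\mathcal F$.*

**Proof.** Take the coefficients of the linear combination on the unit sphere. This gives a $C(\mathcal Z)$-valued analytic map $x\mapsto f_x$ on a manifold of dimension $e$, of which only a compact part is needed. Set $Q(x)=\|f_x\|^2$.

We use Hironaka's theorem (Watanabe, 2009, Theorem 2.3). Any point near which $Q$ is not identically zero has a neighbourhood that is the image of an $e$-dimensional manifold under a proper analytic map $\pi$, with the following property. Each point of that manifold is the origin of a chart in which $Q\circ\pi$ is a monomial times a nonvanishing analytic function.

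As $Q\ge0$, we have $Q(\pi(y))=u(y)y^{2\kappa}$ with $u>0$. Hence $\|f_{\pi(y)}\|=O(|y_i|^{\kappa_i})$ for each $i$, and the derivatives in $y_i$ of order less than $\kappa_i$ vanish on $\{y_i=0\}$. They vanish in $C(\mathcal Z)$, since a centred continuous function of zero variance is zero on the support.

The Taylor series of $f_{\pi(y)}$ is therefore divisible by $y^\kappa$, and the quotient has norm $\sqrt{u(y)}$. Dividing it by $\sqrt{u(y)}$ gives $a(y)$. By compactness and properness, finitely many small cubes suffice. ∎

The next proof counts dimensions, as do Sontag (2002) and Amir et al. (2023) to obtain injectivity. Counting after resolution gives a uniform inequality.

**Lemma 2.** *Under (1), for Lebesgue almost all frozen weights there is $c_0>0$ such that*
$$\max_{i\le r}|\langle f,g_i\rangle|\ge c_0\|f\|\qquad\text{for all }f\in\mathcal F_0.$$

**Proof.** Let $g_\theta$ be the unit with weights $\theta\in\mathbb R^{p+1}$. These units span a dense subspace of $C(\mathcal Z)$ (Cybenko, 1989). So if $\|f\|\ne0$, the analytic function $\theta\mapsto\langle f,g_\theta\rangle$ is not identically zero, and its zeros form a null set.

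Fix a map $a$ of Lemma 1, and let $X_i$ be the set of $y$ such that $a(y)$ is orthogonal to $g_1,\dots,g_i$. We claim that, almost surely, $X_i$ is covered by countably many connected analytic manifolds of dimension $e-i$. This is clear for $i=0$.

Given such a cover of $X_i$, choose a point in each manifold. For almost every $g_{i+1}$, the function $y\mapsto\langle a(y),g_{i+1}\rangle$ is nonzero at all the chosen points. On each manifold, every zero of this function then has finite order. So it lies on a hypersurface where some partial derivative, in a local chart, vanishes with nonzero gradient. Countably many such hypersurfaces cover $X_{i+1}$, which proves the claim.

At step $e$ the manifolds are points, so $X_{e+1}$ is empty. Since $r\ge e+1$, the continuous function $\max_i|\langle a(y),g_i\rangle|$ is positive on $[-1,1]^e$, and hence bounded below. ∎

From now on the frozen weights satisfy Lemma 2.

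**Lemma 3.** *If $H$ is a nonrandom orthogonal projection of rank $j$ in $\mathbb R^n$, then*
$$E\sup_{f\in\mathcal F,\ \|f\|=1}|\mathbf f^TH\mathbf f-j|^2\le Cj.$$

**Proof.** For centred bounded $f,f'$, with $f_t=f(Z_t)$,
$$\mathbf f^TH\mathbf f'-j\langle f,f'\rangle=\sum_tH_{tt}(f_tf'_t-\langle f,f'\rangle)+\sum_{s<t}H_{st}(f_sf'_t+f_tf'_s).$$
The terms are centred and uncorrelated, and $\sum_{s,t}H_{st}^2=j$. So the second moment is at most $2j\sup|f|^2\sup|f'|^2$.

For a map $a$ of Lemma 1, put $X(y)=\mathbf a(y)^TH\mathbf a(y)-j\|a(y)\|^2$. Each partial derivative of $X$ is a finite sum of expressions of the form above. Sobolev's inequality on the cube, $\sup|X|^2\le C\sum_{|\gamma|\le e}\int|\partial^\gamma X|^2$, concludes the proof. ∎

For $1\le\tau\le c\sqrt n$, let $\Omega_\tau$ be the event
$$\big||J\mathbf f|^2-N\|f\|^2\big|\le\tau\sqrt N\|f\|^2\quad\text{for all }f\in\mathcal F.\tag{3}$$
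It has probability at least $1-C/\tau^2$. If $c$ is small enough, then on $\Omega_\tau$, for all $w,w'$,
$$\max_t|v_t|\le C|v|/\sqrt n\quad\text{for }v\in V_w+V'_{w'}+G,\tag{4}$$
$$|P_Gv|^2\ge c_1|v|^2\quad\text{for }v\in V_w+V'_{w'}.\tag{5}$$
The first bound comes from Lemma 1. For the second, polarizing (3) gives $|\mathbf f^TJ\mathbf g_i-N\langle f,g_i\rangle|\le\tau\sqrt N\|f\|\|g_i\|$, and we apply Lemma 2.

### 2.2 Level

**Theorem 1.**

1. *For i.i.d. Gaussian noise with invertible covariance and $n>d+k+r$, the Wilks test has level at most $\alpha$.*
2. *For fixed $d$ and i.i.d. noise with finite invertible covariance, the chi-square test satisfies $\limsup_n\sup_{F\in\mathcal M_0}P(\text{reject})\le\alpha$.*
3. *For every $n$, $d$ and noise, the permutation test has level at most $\alpha$.*

**Proof.** Let $F=F_W$. Rejection requires that $L_n(w)$ exceed its critical value at this $W$, where $\mathbf Y$ can be replaced by $\boldsymbol\varepsilon$ in (2).

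Given the inputs, the first statement is the null law of Wilks' statistic (Anderson, 2003, Chapter 8).

For the third, permuting the rows of $\boldsymbol\varepsilon$ has the same effect on (2) as applying the inverse permutation to the inputs. The inputs are exchangeable given $\boldsymbol\varepsilon$, so $L_n(w)$ exceeds its permutation quantile with probability at most $\alpha$.

For the second, we may take the noise centred with identity covariance. Consider any sequence of weights and of inputs in $\Omega_{n^{1/4}}$, and pass to a subsequence on which all dimensions are constant. Let $O$ be an orthonormal basis of $V_w+G$ extending one of $V_w$, and let $O_1$ be its last $r(w)$ columns. By (4) and Lindeberg's theorem, $O^T\boldsymbol\varepsilon$ is asymptotically standard Gaussian. Since $\boldsymbol\varepsilon^TJ\boldsymbol\varepsilon/n\to I$,
$$L_n(w)=|O_1^T\boldsymbol\varepsilon|^2+o_P(1)\xrightarrow{\mathcal D}\chi^2_{r(w)d}.$$
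The sequence was arbitrary, so the bound is uniform. ∎

Since $r(w)\le r$, the simpler rule $T_n>q_\alpha(rd)$ also satisfies statement 2.

### 2.3 Power

We now condition on the noise. Put $\hat\Gamma=\boldsymbol\varepsilon^TJ\boldsymbol\varepsilon/n$ and $m=n\ln\frac N{N-d}$.

**Lemma 4.** *Let $d\le n/2$, $1\le\tau\le c\sqrt n$ and $F\in\mathcal M_1$, and fix a noise for which $\hat\Gamma$ is invertible. On an event of probability at least $1-C/\tau^2$, for all $w\in\mathcal W$,*
$$L_n(w)\ge r(w)m+cn\min\big(1,\Delta_{\hat\Gamma}(F,w)^2\big)-C\tau\sqrt d.$$

**Proof.** After a linear change of the outputs, $\mathcal E=J\boldsymbol\varepsilon$ has orthonormal columns, so $\hat\Gamma=I/n$. Write $F=b'+A'\phi'_{w'}$. Let $\Pi$ be the projection on the range of $A'$, whose rank is at most $K$.

Apply Lemma 3 to $J$, $\mathcal E\mathcal E^T$ and $\mathcal E\Pi\mathcal E^T$, and put $\delta=\tau\sqrt d/n$. With the stated probability, $\Omega_\tau$ holds and, for all $w$, every unit vector $v$ of $S=V_w+V'_{w'}+G$ satisfies
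$$|\mathcal E^Tv|^2=\frac{d+O(\tau\sqrt d)}{N+O(\tau\sqrt N)}=\frac dN+O(\delta),\qquad|\Pi\mathcal E^Tv|^2\le\frac{C\tau}n\le C\delta.\tag{6}$$
The rest of the proof is deterministic.

*Reduction to a small matrix.* Take an orthonormal basis $(O_0,O_1,O_2)$ of $S$ such that $O_0$ spans $V_w$ and $(O_0,O_1)$ spans $V_w+G$. Define
$$\xi=(O_0,O_1,O_2)^T\mathcal E,\qquad\Phi=(O_1,O_2)^T\mathbf F,\qquad y=(O_1,O_2)^T\mathbf Y,$$
and index their blocks of rows accordingly. By (6), $\xi\xi^T=\frac dNI+O(\delta)$. So $M=I-\xi^T\xi$ satisfies $0<M\le I$.

The two matrices in (2) are $M+y^Ty$ and $M+y_2^Ty_2$. Hence
$$L_n(w)/n=\ln\det\Sigma-\ln\det\Sigma_{22},\qquad\Sigma=I+yM^{-1}y^T.\tag{7}$$
The right side is the log-determinant of a Schur complement, so it increases with $\Sigma$ in the order of symmetric matrices.

*The noise.* We have
$$I+\xi M^{-1}\xi^T=(I-\xi\xi^T)^{-1},\qquad\xi M^{-1}=(I-\xi\xi^T)^{-1}\xi,\qquad\Phi=\Phi\Pi.$$
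Therefore
$$\Sigma=\tfrac N{N-d}I+O(\delta)+\Phi M^{-1}\Phi^T+X\Phi^T+\Phi X^T,$$
where $X$ consists of blocks 1 and 2 of $(I-\xi\xi^T)^{-1}\xi\Pi$. By (6), $XX^T\le C\delta I$. Moreover $M^{-1}\ge I$ and $X\Phi^T+\Phi X^T\ge-2XX^T-\frac12\Phi\Phi^T$. It follows that
$$\Sigma\ge\kappa I+\tfrac12\Phi\Phi^T,\qquad\kappa=\tfrac N{N-d}-C\delta\in[\tfrac12,3].$$
With (7), this yields
$$\frac{L_n(w)}n\ge r(w)\ln\kappa+\ln\det\Big(I+\frac{\Phi^T\Phi}{2\kappa}\Big)-\ln\det\Big(I+\frac{\Phi_2^T\Phi_2}{2\kappa}\Big).\tag{8}$$

*The signal.* For $x\in\mathbb R^d$, the vector $v=(J-P_{V_w})\mathbf Fx$ lies in $V_w+V'_{w'}$ and is orthogonal to $V_w$. By (5),
$$|\Phi_1x|^2=|P_{V_w+G}v|^2\ge c_1|v|^2=c_1|\Phi x|^2.$$
So $\Phi_2^T\Phi_2\le(1-c_1)\Phi^T\Phi$. Let $\lambda_i$ be the eigenvalues of $\Phi^T\Phi/(2\kappa)$. The difference of log-determinants in (8) is at least
$$\sum_i\ln\frac{1+\lambda_i}{1+(1-c_1)\lambda_i}\ge c_1\sum_i\frac{\lambda_i}{1+\lambda_i}\ge c\min(1,|\Phi|^2).$$
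Applying (3) to each column of $(J-P_{V_w})\mathbf F$ gives $|\Phi|^2\ge\frac N{2n}\Delta_{\hat\Gamma}(F,w)^2$. Finally, $n\ln\kappa\ge m-C\tau\sqrt d$. ∎

**Lemma 5.** *On the event of Lemma 4, if $n\ge C$, each of the three critical values is at most $r(w)m+C\sqrt d$, for every $W$.*

**Proof.** For the chi-square value, use $m\ge d$ and Chebyshev's inequality. For the Wilks value, $1-\beta_i$ has mean $d/(\nu+i)$ and variance at most $2d/\nu^2$. So with probability $1-\alpha$ all the $1-\beta_i$ equal $d/N+O(\sqrt d/n)$, which gives the bound.

For the permutation value, $J(\mathbf Y-\mathbf F_W)$ has rank $d$, since its component orthogonal to $S$ has Gram matrix $M$. Let $H$ be the projection on its column space, and $H_\pi$ the same projection after permuting the rows by $\pi$. With $O=(O_0,O_1)$, the permuted statistic is
$$n\ln\det(I-O_0^TH_\pi O_0)-n\ln\det(I-O^TH_\pi O).\tag{9}$$
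By symmetry, $E_\pi H_\pi=\frac dNJ$.

The spectral gap of random transpositions (Diaconis and Shahshahani, 1981) gives, for any function $\psi$ of a uniform permutation,
$$\mathrm{Var}\,\psi\le\frac1{2n}\sum_{s<t}E(\psi^{st}-\psi)^2,$$
where $\psi^{st}$ is the value after transposing $s$ and $t$. Take $\psi=x^THx$, where $x$ is a random permutation of a unit vector of $V_w+G$. By (4),
$$|\psi^{st}-\psi|\le\frac C{\sqrt n}\big(|(Hx)_s|+|(Hx)_t|\big)+\frac Cn(H_{ss}+H_{tt}).$$
Since $E|Hx|^2=d/N$ and $\sum_tH_{tt}^2\le d$, we get $\mathrm{Var}\,\psi\le Cd/n^2$. By polarization, $O^TH_\pi O=\frac dNI+O(\sqrt d/n)$ with permutation probability at least $1-\alpha$. We conclude by inserting this in (9). ∎

These two lemmas give the main result.

**Theorem 2.** *Assume (1). For almost all frozen weights and all $\alpha,\beta\in(0,1)$, there is a constant $C$ with the following property. Let $n\ge C$, $d\le n/2$ and $F\in\mathcal M_1$. For every value of the noise such that $\hat\Gamma$ is invertible and*
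$$n\,\Delta_{\hat\Gamma}(F)^2\ge C\sqrt d,$$
*each of the three tests rejects $H_0$ with conditional probability at least $1-\beta$.*

**Proof.** Fix $\tau$ so that the event of Lemma 4 has probability at least $1-\beta$. On this event, $L_n(w)$ exceeds its critical value by at least $c\min(n,n\Delta_{\hat\Gamma}(F)^2)-C'\sqrt d$, for every $W$. Since $\sqrt d\le\sqrt n$, this is positive when $C$ is large. ∎

The distance is measured against the realized noise. As a consequence, the test exploits any linear combination of the outputs with finite noise variance, without being told which one it is.

**Corollary 1.** *Let $\Lambda$ be a matrix with $d$ columns such that each $\Lambda\varepsilon_t$ is centred with identity covariance. If $n\ge C$, $d\le n/2$ and $n\Delta(\Lambda F)^2\ge C\sqrt d$, then the probability that $\hat\Gamma$ is invertible and $H_0$ is accepted is at most $\beta$.*

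**Proof.** For fixed $w$, the optimal residual $x=F(z)-b-A\phi_w(z)$ does not depend on $\Gamma$, and $y=\Lambda x$ is the optimal residual of $\Lambda F$. It lies in the range of $\Lambda A'$. Let $\Pi_0$ be the projection on this range, and $\sigma=\mathrm{tr}(\Pi_0\Lambda\hat\Gamma\Lambda^T)$. By the Cauchy–Schwarz inequality,
$$|y|^4\le(x^T\hat\Gamma^{-1}x)(y^T\Lambda\hat\Gamma\Lambda^Ty)\le(x^T\hat\Gamma^{-1}x)\,\sigma|y|^2.$$
So $\Delta_{\hat\Gamma}(F)^2\ge\Delta(\Lambda F)^2/\sigma$. Since $E\sigma\le K$, Markov's inequality and Theorem 2, each used with $\beta/2$, conclude the proof. ∎

For noise with covariance $\Gamma$, take $\Lambda=\Gamma^{-1/2}$. But $\Lambda$ may also be a single row, while no coordinate of the noise has a mean.

**Corollary 2.** *In the one layer case, take $r\ge2(p+2)K$. Let $k_0\le K$ be the true number of units, and $\hat k$ the smallest $k$ accepted by the permutation test. Then $P(\hat k>k_0)\le\alpha$ for every $n$ and every noise. Moreover, $P(\hat k<k_0\mid\boldsymbol\varepsilon)\le\beta$ under the conditions of Theorem 2 for $k=k_0-1$, with a larger constant.*

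**Proof.** Apply Theorem 1 to $k_0$, and Theorem 2 with $\beta/K$ to each $k<k_0$. ∎

### 2.4 Asymptotic distribution of $T_n$

In this subsection $d$ is fixed, $h\ge1$, and the noise is i.i.d. with finite invertible covariance. Let $\mathcal G$ be a finite group of isometries of $\mathcal W$ that act on $\phi_w$ by permutations and sign changes. We call $F=b+A\phi_{w^0}$ *regular* if

- $w^0$ is interior to $\mathcal W$;
- the constant $1$ and the components of $\phi_{w^0}$ and $g$ are linearly independent on $\mathcal Z$;
- $\Delta(F,w)\ge c_F\,\mathrm{dist}(w,\mathcal Gw^0)$ for some $c_F>0$ and all $w$.

No condition is put on the larger model. We shall see that $T_n$ loses $h$ degrees of freedom at a regular network. We recover them by a selection device of the kind used by Andrews and Cheng (2012).

When $\dim(V_w+G)=k+r$, put $O_w=X(X^TX)^{-1/2}$ with $X=(J-P_{V_w})\mathbf g$. For a $d\times k$ matrix $B$, define the linear map
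$$D_w(B):u\in\mathbb R^h\mapsto n^{-1/2}O_w^T(\partial_u\boldsymbol\phi_w)B^T\in\mathbb R^{r\times d}.$$
Let $\iota(w,B)$ be the smallest of four numbers: the distance from $w$ to the complement of $\mathcal W$, the least eigenvalue of the empirical covariance of $(\phi_w,g)$, the least singular value of $D_w(B)$, and $1/|B|$. Set $\iota=0$ when $\dim(V_w+G)<k+r$.

Let $\hat A_w$ and $\hat\Gamma_w$ be the coefficients and the residual covariance of the regression of $Y$ on $\phi_w$, with intercept. The *refined test* uses the critical value $q_\alpha(rd-h)$ when $\iota(w,\hat\Gamma_w^{-1/2}\hat A_w)>1/\ln n$, and $q_\alpha(r(w)d)$ otherwise.

**Theorem 3.** *The refined test satisfies $\limsup_n\sup_{F\in\mathcal M_0}P(\text{reject})\le\alpha$ and has the power stated in Theorem 2. At every regular network,*
$$T_n\xrightarrow{\mathcal D}\chi^2_{rd-h}\qquad\text{and}\qquad P(\text{reject})\to\alpha.$$

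**Proof.** Lowering critical values preserves the power. For the other statements, we may take the noise centred with identity covariance.

*Uniform level.* Consider any sequence of true weights $(b,A,w)$ and of inputs in $\Omega_{n^{1/4}}$. Along a subsequence, one of two cases holds.

Suppose first that $\iota(w,A)\le1/(2\ln n)$. If the first two numbers defining $\iota$ exceed $1/\ln n$, then $\hat A_w-A=O_P(\sqrt{\ln n/n})$ and $\hat\Gamma_w=I+o_P(1)$. Also $|D_w(B)u|\le C|B||u|$, and $D_w(MB)u=(D_w(B)u)M^T$ for any $d\times d$ matrix $M$. Hence, in all cases, $\iota(w,\hat\Gamma_w^{-1/2}\hat A_w)\le1/\ln n$ with probability tending to one. The proof of Theorem 1 then applies.

Suppose now that $\iota(w,A)>1/(2\ln n)$. Put $\tilde w=w+u/\sqrt n$ with $|u|\le\ln^2n$. For large $n$, $\tilde w\in\mathcal W$ and $r(\tilde w)=r$. By Taylor's formula, replacing $w$ by $\tilde w$ changes both the empirical covariance of $(\phi_w,g)$ and the matrix $n^{-1/2}(\boldsymbol\phi_w,\mathbf g)^TJ\boldsymbol\varepsilon$ by $O_P(n^{-1/2}\ln^4n)$. The inverse of that covariance and $A$ are $O(\ln n)$. So, uniformly in $u$,
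$$O_{\tilde w}^T\mathbf Y=O_{\tilde w}^T\boldsymbol\varepsilon+O_{\tilde w}^T(\boldsymbol\phi_w-\boldsymbol\phi_{\tilde w})A^T=\zeta-D_w(A)u+o_P(1),\qquad\zeta=O_w^T\boldsymbol\varepsilon.$$
The same bounds give $\mathbf Y^T(J-P_{V_{\tilde w}+G})\mathbf Y/n=I+o_P(1)$. Therefore
$$L_n(\tilde w)^{1/2}=(1+o_P(1))\,|\zeta-D_w(A)u|+o_P(1).\tag{10}$$

Given the inputs, $D_w(A)$ is nonrandom of rank $h$, and $\zeta$ is asymptotically standard Gaussian. The minimum of $|\zeta-D_w(A)u|^2$ thus tends in law to $\chi^2_{rd-h}$. It is attained at some $|u|\le2|\zeta|\ln n$, which is in the range of (10) with probability tending to one. The critical value there is at least $q_\alpha(rd-h)$, so $H_0$ is accepted with probability at least $1-\alpha-o(1)$.

*Regular networks.* Project the residual of the population regression of $F$ on $\phi_w$ onto the span of $\phi_w$ and $g$. By Lemma 2, this projection has norm at least $c_0\Delta(F,w)$, hence at least $c_0c_F|w-w^0|$ near $w^0$. Differentiating at $w^0$ shows that the limit of $D_{w^0}(A)$ is injective. So, with probability tending to one, we are in the second case and the critical value is $q_\alpha(rd-h)$ throughout any shrinking neighbourhood of $\mathcal Gw^0$.

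By Lemma 4, all $w$ with $L_n(w)\le\max(L_n(w^0),q_\alpha(rd))$ lie within $O_P(n^{-1/2})$ of $\mathcal Gw^0$. Since $L_n$ is invariant under $\mathcal G$, both limits follow from (10). ∎

## 3 Optimality of the test

Throughout this section we are in the one layer case, and the noise is standard Gaussian.

### 3.1 Poles of a network

For $u\ne0$, the function $a\tanh(ux+b)$ has simple poles, all with residue $a/u$, on the set
$$\{(i\pi(l+\tfrac12)-b)/u:\ l\in\mathbb Z\}.$$
This set determines $(u,b)$ up to sign. Call a network *reduced* if its units are nonconstant, distinct up to sign, and have nonzero output weights.

**Lemma 6.**

1. *Let $f_j\in\mathcal F_0$ have convergent hidden weights, and restrict them to a line that meets the interior of $\mathcal Z$. On every compact subset of $\mathbb C$ containing no pole of the limit units, $f_j=O(\|f_j\|)$.*
2. *Let $f\in\mathcal M_1$ be a reduced network with one output. If $f_j\in\mathcal M_0$ have convergent hidden weights and $\|f_j-f\|\to0$, then each unit of $f$ is, up to sign, one of the limit units.*

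**Proof.** Multiply $f_j$ by the product of the $\cosh(ux+b)$ over its units. The result is a sum of boundedly many exponentials with bounded exponents. It therefore solves a monic linear differential equation of bounded order with bounded constant coefficients. By compactness of the coefficients and of the normalized initial conditions, its supremum on a complex disc is at most a constant times its supremum on a real interval. Lemma 1 now gives the first statement.

For the second, choose a line on which the units of $f$ remain nonconstant, and on which those of $f$ and the limit units acquire no new coincidence up to sign. Integrate around small circles and use the first statement. The function $x\mapsto\mathrm{Res}(f,x)$ is then a pointwise limit of linear combinations of the indicators of the limit pole sets, so it belongs to their span.

Indicators of distinct pole sets are linearly independent. Indeed, in a finite family, a set with the largest $|u|$ has a point of imaginary part $\pi/(2|u|)$ that belongs to no other set. So each pole set of $f$ is a limit pole set. ∎

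Thus $\Delta(f)>0$ for every reduced network with more than $k$ units.

It also follows that every reduced network with $k$ units and interior weights is regular, provided that none of its units equals a frozen unit up to sign. The second statement, applied to a generic combination of the outputs, bounds $\Delta(F,w)$ below away from $\mathcal Gw^0$. The remaining conditions follow from the linear independence of $1$, of distinct nonconstant units and of their derivatives in the weights (Fukumizu, 1996).

### 3.2 The rate and the number of frozen units

**Theorem 4.**

1. *For each $\eta>0$ there is $c>0$ such that, for all $n$ and $d$, every test of level $\alpha$ has power at most $\alpha+\eta$ at some $F\in\mathcal M_1$ with $n\Delta(F)^2=c\sqrt d$.*
2. *Let $d$ be fixed and $r<pK$, and let $g_1,\dots,g_r$ be any bounded functions. There is $F\in\mathcal M_1$ with $\Delta(F)>0$ such that, for every $M$, the chi-square test has asymptotic power at most $\alpha$ at $MF/\sqrt n$.*

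**Proof.** For the first statement we use the usual mixture argument (Ingster and Suslina, 2003). Take a network $f$ with one output and $\Delta(f)=1$. Put $F=\rho fv$, with $v$ uniform on $\{\pm d^{-1/2}\}^d$, so that $\Delta(F)=\rho$. Given the inputs, the likelihood ratio of this mixture to $F=0$ has second moment
$$\cosh^d(\rho^2|\mathbf f|^2/d)\le\exp(Cn^2\rho^4/d).$$
The total variation distance is therefore at most $\eta$ when $n\rho^2=c\sqrt d$ and $c$ is small.

For the second, fix $w$ with $k$ distinct nonconstant units of positive bias. Fix also distinct $R_1,\dots,R_K\in(0,R)$. For $x=(x_1,\dots,x_K)$ on the unit sphere of $(\mathbb R^p)^K$, let
$$f_x(z)=\sum_{x_j\ne0}|x_j|\tanh(R_jx_j^Tz/|x_j|).$$
This map is continuous and odd. By the Borsuk–Ulam theorem, there is $x$ such that the residual of the regression of $f_x$ on $\phi_w$ is orthogonal to all the $g_i$.

If $f_x$ has at most $k$ units, add units of $\phi_w$ until it has $k+1$. This does not change the residual. Let $F$ have this function as first output, and zero as the others. Then $\Delta(F)>0$ by Lemma 6.

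By the law of large numbers, $|(P_{V_w+G}-P_{V_w})\mathbf F|/\sqrt n\to0$. So $L_n(w)$ has the same limit at $MF/\sqrt n$ as under $H_0$. ∎

### 3.3 No uniform null distribution

One could still hope for a cost function whose statistic has the same limit law at all null networks, uniformly. The next theorem rules this out for every statistic with the power of Theorem 2. The use of analytic continuation for similar tests goes back to Linnik (1968). Andrews (2012) finds a related loss of power for moment inequalities.

**Theorem 5.** *Let $k\ge1$ and let $d$ be fixed. Consider any tests whose rejection probability at $F/\sqrt n$ tends to $\alpha$ for every $F\in\mathcal M_0$. Then, for all $C,\eta>0$, there is a network $F$ with $k+1$ units and $\Delta(F)\ge C$ such that the asymptotic power at $F/\sqrt n$ is at most $\alpha+\eta$.*

**Proof.** We use only the first output and the first input, written $x$. Fix distinct $u_1,\dots,u_{k-1}\in(R/2,R)$ and put $f^*=\sum_{j<k}\tanh(u_jx)$.

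*The tests are blind to a tangent.* If $\varphi_n$ is the test, its rejection probability at $f/\sqrt n$ is
$$\pi_n(f)=E_0\Big[\varphi_n\exp\Big(n^{-1/2}\sum_tf(Z_t)Y_{t1}-\frac1{2n}\sum_tf(Z_t)^2\Big)\Big].$$
This formula extends to complex $f$, with $|\pi_n(f)|\le\exp(\sup|f|^2/2)$.

The family $f^\lambda=f^*+\tanh(\sqrt\lambda\,x)/\sqrt\lambda$ is holomorphic in $\lambda$ on a disc around $0$, and it lies in $\mathcal M_0$ for small $\lambda>0$. By Vitali's theorem, for every $M$, $\pi_n(Mf^\lambda)\to\alpha$ on the whole disc. This applies in particular to $f^{-\omega^2}=f^*+\tan(\omega x)/\omega$, for small $\omega>0$.

Now consider the network with $k+1$ units
$$s_\omega=f^*+\frac{5\tanh(\omega x)-\tanh(2\omega x)}{3\omega}=f^*+x+\frac{\omega^2x^3}3+O(\omega^4).$$
It satisfies $\sup_{\mathcal Z}|s_\omega-f^{-\omega^2}|\le C_1\omega^4$. For real functions, Pinsker's inequality gives $|\pi_n(f)-\pi_n(f')|\le\sup|f-f'|$. With $M=\eta/(C_1\omega^4)$, we obtain $\limsup_n\pi_n(Ms_\omega)\le\alpha+\eta$. It remains to prove that $\Delta(s_\omega)/\omega^4\to\infty$ as $\omega\to0$.

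*The alternative is far from $\mathcal M_0$.* Suppose not. Then, along a sequence, there are $f_\omega\in\mathcal M_0$ with convergent hidden weights, the same mean as $s_\omega$, and $\|f_\omega-s_\omega\|=O(\omega^4)$. Restrict them to the first axis. By Lemma 6, $f_\omega-s_\omega=O(\omega^4)$ locally uniformly away from the limit poles.

Each $\zeta_j=i\pi/(2u_j)$ must then be the limit of a pole of some unit of $f_\omega$. A unit has at most one pole in the strip $0<\mathrm{Im}\,x<3\pi/(2R)$, so different $\zeta_j$ use different units. Let $\psi_\zeta$ be the multiple of a unit that has residue 1 and lowest upper pole $\zeta$. Near $x=0$ it depends smoothly on $\zeta$.

If a single unit $\rho\psi_\zeta$ has a pole tending to $\zeta_j$, integrate $f_\omega$ and $(x-\zeta_j)f_\omega$ around $\zeta_j$. This gives $\rho=1/u_j+O(\omega^4)$ and $\zeta=\zeta_j+O(\omega^4)$. The unit is therefore $\tanh(u_jx)+O(\omega^4)$ on a complex neighbourhood of $0$.

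If two units $\rho\psi_\zeta$ and $\rho'\psi_{\zeta'}$ have poles tending to the same $\zeta_j$, integrate $f_\omega$ and $(x-\zeta)f_\omega$. This gives $\rho+\rho'\to1/u_j$ and $\rho'(\zeta'-\zeta)\to0$, so the sum of the two units tends to $\tanh(u_jx)$. All $k$ units are then used, and $f_\omega-f^*$ tends to a constant near $0$. This contradicts $s_\omega-f^*\to x$.

So exactly one unit is left. Together with the bias, it forms a function
$$v(x)=b_0+a\tanh(ux+b)=x+\omega^2x^3/3+O(\omega^4)$$
on a complex neighbourhood of $0$. At $0$ we get
$$v'v'''-\tfrac32(v'')^2=2\omega^2+O(\omega^4)>0.$$
But the Schwarzian derivative of $\tanh$ is $-2$, so this quantity equals $-2u^2(v')^2\le0$. This contradiction ends the proof. ∎

## 4 Conclusion

The number of hidden units of a multidimensional MLP can be tested with the log-determinant cost and chi-square tables, without identifiability. The refined test is uniformly valid, exact at regular networks and rate optimal. By Theorem 5, every uniformly valid test with this power must be conservative somewhere.

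For arbitrary noise a chi-square limit should not be expected. Already for Hotelling's statistic, it forces the noise into the generalized domain of attraction of the normal law (Wang and Zhou, 2026). The permutation test has no such restriction, and Corollary 2 turns it into a lower confidence bound for the number of units at every sample size.

Some limits remain. The power bound assumes bounded inputs and hidden weights, and its constant, obtained by compactness, is not explicit. The inputs must be i.i.d. and independent of the noise, which excludes autoregressions. Finally, rejection requires a global search over the weights of the smaller network, although the larger network never has to be fitted.
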